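# On the Identifying Power of Monotonicity for the Pure Direct Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pure (natural) direct effect is identified when a single binary exposure-induced confounder responds monotonically to the exposure. The known extension to several binary confounders also requires their errors to be mutually independent. We ask what monotonicity achieves without that requirement. When the exposure raises the conditional odds of every confounder, we give a necessary and sufficient condition for point identification. We then show that monotonicity achieves almost nothing if confounding is spread over many variables: the sharp bounds approach those obtained without assuming it, at a rate that we determine up to constants. For confounders that are independent within exposure arms, we further show that, whatever the mediator and outcome regressions, monotonicity of a bounded number of confounders is nearly as informative as monotonicity of them all.

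## 1. INTRODUCTION

Mediation analysis divides the effect of an exposure into a part that passes through a given mediator and a part that does not. The pure direct effect (PDE) and the natural indirect effect (NIE) make this division precise (Robins and Greenland, 1992; Pearl, 2001). Both involve the outcome a person would have under the active exposure, with the mediator held at its value under the reference exposure. The mean of this outcome is generally not identified when the exposure affects a common cause of the mediator and the outcome (Avin et al., 2005).

One response is to add assumptions. Tchetgen Tchetgen and VanderWeele (2014) identify the PDE when the exposure moves a binary confounder in only one direction, and Rudolph and Díaz (2022) give efficient estimators for this case. Valtanen et al. (2025) treat a single ordinal confounder under monotonicity. Another response is to report bounds. Miles et al. (2015) bound the PDE by a linear program over the joint law of the confounder's two counterfactual values. Levis and Bonvini (2026) extend these bounds to general confounders by optimal transport, and argue that many such confounders should be expected in practice.

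The analysis of the Harvard PEPFAR data by Miles et al. (2015) exposes a gap between the two responses. Their confounder consists of two indicators, toxicity and early adherence. For a vector of indicators, the formula of Tchetgen Tchetgen and VanderWeele needs both monotonicity and independent errors across components, and the data cast doubt on the latter. The two assumptions are of different kinds. An investigator may be confident that a drug never prevents any of a list of side effects, yet have no reason to think that susceptibilities to them are independent. How much does monotonicity alone tell this investigator?

We show that it can tell her almost nothing, even when the data agree perfectly with independent errors. Suppose that the exposure raises the conditional log odds of each component by at least $\beta$, and that no single component changes the relevant regressions by more than $\lambda$. For a given number of mediator levels, monotonicity then improves the bounds by at most a constant times $\lambda/\beta$, and this order is attained. For components that are independent within arms, it suffices that each has little influence on average. With no restriction on the regressions, nearly all the information in monotonicity comes from a set of components whose size does not grow with their total number.

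Order-constrained transport on the real line is studied by Nutz and Wang (2022). The closest work on the binary cube concerns approximating monotone sets by sets that depend on few coordinates (Friedgut, 1998; Dinur and Friedgut, 2009; Friedgut and Regev, 2018). Our Theorem 4 is a transport counterpart of Theorem 2.5 of Lifshitz (2020), and our Lemma 3 adapts the methods of this literature. Other borrowed devices are credited where they are used.

## 2. PRELIMINARIES

Let $A$ be a randomized exposure with active level $a$ and reference level $a^*$. Let $R\in\{0,1\}^k$ be the exposure-induced confounder, $M\in\{0,\dots,d\}$ the mediator, and $Y\in[0,1]$ the outcome. We use the nonparametric structural equation model
$$
A=g_A(\varepsilon_A),\quad R=g_R(A,\varepsilon_R),\quad M=g_M(A,R,\varepsilon_M),\quad Y=g_Y(A,R,M,\varepsilon_Y),
$$
with four mutually independent errors. The vector $R$ is a single node, so its components may share an error.

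Write $P$ and $P^*$ for the laws of $R$ given $A=a$ and $A=a^*$, and $q_j$ and $p_j$ for the respective probabilities that $R_j=1$. We assume that $P$, $P^*$ and $\mathrm{pr}(M=m\mid R=r,A=a)$ are strictly positive. With $\gamma_0=E[Y\{a,M(a^*)\}]$, the PDE is $\gamma_0-E(Y\mid a^*)$ and the NIE is $E(Y\mid a)-\gamma_0$. It is therefore enough to study $\gamma_0$.

Let $\mu_m(r)=E(Y\mid M=m,R=r,A=a)$, and define
$$
u(r)=\{\mu_m(r)-\mu_0(r)\}_{m=1}^d,\qquad v(r)=\{\mathrm{pr}(M=m\mid R=r,A=a^*)\}_{m=1}^d .
$$
Thus $\|u\|_\infty\le1$ and $\|v\|_1\le1$. Put $X=R(a)$ and $X^*=R(a^*)$. The representation of Robins and Richardson (2010) reads
$$
\gamma_0=E\,c(X,X^*),\qquad c(r,r^*)=\mu_0(r)+u(r)^Tv(r^*)\in[0,1]. \tag{1}
$$
The law of $(X,X^*)$ is a coupling of $P$ and $P^*$. Every coupling is compatible with the observed law: take $\varepsilon_R=(X,X^*)$, and generate $M$ and $Y$ from their observed conditional laws with fresh errors.

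Component $j$ is *monotone* if $X_j^*\le X_j$ almost surely, and a coupling is monotone if all its components are. For $J\subseteq\{1,\dots,k\}$, let $L_J$ and $U_J$ be the minimum and maximum of (1) over couplings in which the components in $J$ are monotone. These couplings form a convex set, so $[L_J,U_J]$ is the sharp identified set under that assumption. The case $J=\emptyset$ is the transportation problem underlying Theorem 2 of Miles et al. (2015). We write $[L,U]$ when all components are monotone. Our main object is
$$
G_J=\max(L-L_J,\;U_J-U),
$$
the gain from extending monotonicity from $J$ to all components. In particular, $G_\emptyset$ is the whole gain from monotonicity.

The formula of Tchetgen Tchetgen and VanderWeele (2014) is (1) evaluated at the monotone coupling in which the pairs $(X_j,X_j^*)$ are independent across $j$. We call this the *product coupling*.

We use two conditions on the observed law. Vectors are ordered componentwise, and $r_{-j}$ is $r$ without its $j$th component.

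**Condition H.** There is $\beta>0$ such that, for all $j$ and all $r^*\le r$,
$$
\operatorname{logit}P(R_j=1\mid R_{-j}=r_{-j})-\operatorname{logit}P^*(R_j=1\mid R_{-j}=r^*_{-j})\ge\beta .
$$

This is the condition of Holley (1974) with a margin, and it guarantees that a monotone coupling exists. It allows rare and strongly dependent components. For example, it holds in the autologistic model
$$
\operatorname{logit}\mathrm{pr}(R_j=1\mid R_{-j},A)=\alpha_j+\beta_jI(A=a)+\sum_{l\ne j}\psi_{jl}R_l
$$
whenever $\beta_j\ge\beta$ and $\psi_{jl}=\psi_{lj}\ge0$.

**Condition I.** The laws $P$ and $P^*$ are product laws. For some $\kappa\in(0,1/2)$ and $\beta\in(0,1]$, and all $j$, we have $p_j,q_j\in[\kappa,1-\kappa]$ and $\operatorname{logit}q_j-\operatorname{logit}p_j\ge\beta$.

Condition I implies Condition H. It also makes the product coupling compatible with the observed law, so that no data can refute it.

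## 3. NEW PARTIAL IDENTIFICATION RESULTS

We first determine when monotonicity alone gives point identification. All proofs are in the Appendix. Let $r^j$ be $r$ with component $j$ flipped, and define the largest effect of that component by
$$
\lambda_j=\max_r\max\{\|u(r)-u(r^j)\|_\infty,\ \|v(r)-v(r^j)\|_1\}.
$$
With $\mathbf 0$ and $\mathbf 1$ denoting the constant vectors, let
$$
D(r,r^*)=\{u(r)-u(\mathbf 1)\}^T\{v(r^*)-v(\mathbf 0)\},\qquad
\bar\gamma=E\,c(X,\mathbf 0)+E\,c(\mathbf 1,X^*)-c(\mathbf 1,\mathbf 0).
$$
The quantity $\bar\gamma$ is identified.

**Theorem 1.** *Under Condition H, $L=U$ if and only if $D(r,r^*)=0$ for all $r^*\le r$, in which case $L=U=\bar\gamma$. In general,*
$$
U-L\le2\sum_j\lambda_j(q_j-p_j).
$$

The criterion holds automatically when $k=1$. It also holds when $u$ is constant, which is the no-interaction condition of Tchetgen Tchetgen and VanderWeele (2014). For two components the bounds have a simple form.

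**Corollary 1.** *Let $k=2$, $e_1=(1,0)$ and $e_2=(0,1)$. Under monotonicity, the identified set for $\gamma_0$ is the range of $\bar\gamma+s_1D(e_1,e_1)+s_2D(e_2,e_2)$ over the polygon*
$$
0\le s_i\le\min\{P(e_i),P^*(e_i)\}\quad(i=1,2),\qquad s_1+s_2\ge1-P(\mathbf 1)-P^*(\mathbf 0).
$$

The next result limits the gain from monotonicity for any number of possibly dependent components.

**Theorem 2.** *(a) Under Condition H, for every proper subset $J$,*
$$
G_J\le\frac{8d}{\beta}\max_{j\notin J}\lambda_j .
$$
*(b) For any $0<\lambda\le\beta\le1$, there is an observed law satisfying Condition I, with $d=1$ and $\max_j\lambda_j\le\lambda$, for which $G_\emptyset\ge\lambda/(100\beta)$.*

Small individual effects do not imply weak confounding. A logistic regression on $k$ independent indicators, with coefficients of order $k^{-1/2}$, has fitted values whose spread need not shrink with $k$. The unrestricted bounds can then stay wide while the gain from monotonicity vanishes. At this scale, Theorems 1 and 2 give a transition.

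**Corollary 2.** *Consider a sequence of laws with $d$ fixed, $\max_j\lambda_j=O(k^{-1/2})$, and Condition H holding with $\beta=\beta_k$. If $k^{1/2}\max_j(q_j-p_j)\to0$, then $U-L\to0$. If $k^{1/2}\beta_k\to\infty$, then $G_\emptyset\to0$.*

Nor is it enough to assume that the components' responses are nearly independent.

**Corollary 3.** *Suppose Condition I holds and $0<b\le\beta$. Every point of $[L_\emptyset,U_\emptyset]$ is within $8d\max_j\lambda_j/b$ of the value of (1) at a monotone coupling with the following property. For every set $S$ of components, the law of $(X_j,X_j^*)_{j\in S}$ is within total variation distance $|S|b/4$ of its law under the product coupling.*

Theorem 2 is uninformative for threshold rules, such as stopping a medication once the number of symptoms exceeds a limit. Under such a rule each component can be decisive, although it rarely is. To cover these cases, define the largest *average* influence
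$$
\iota=\max_j\max\left\{E\|u(X)-u(X^j)\|_\infty^2,\ E\|v(X^*)-v(X^{*j})\|_1^2\right\}.
$$
Also set $\alpha=(1-2\kappa)/\log\{(1-\kappa)/\kappa\}$ and $\theta=\tanh(\alpha\beta/4)$.

**Theorem 3.** *(a) Under Condition I,*
$$
G_\emptyset\le30\left(\kappa^{-1/2}\beta^{-3/2}\,\iota^{\theta/4}\right)^{1/(d+2)} .
$$
*(b) For any $d\ge1$ and $\beta,\iota_0\in(0,1]$, there is an observed law satisfying Condition I, with $\kappa=1/4$ and $\iota\le\iota_0$, for which*
$$
G_J\ge10^{-5}\iota_0^{3\beta/d}-2|J|\iota_0\qquad\text{for every }J.
$$

For $\kappa=1/4$ we have $\theta\ge\beta/9$. The worst-case gain therefore decays as a power of $\iota$, with exponent between $\beta/\{36(d+2)\}$ and $3\beta/d$. For fixed $\beta$, it tends to zero if and only if $d^{-1}\log(1/\iota)\to\infty$. Thus the number of mediator levels has a real effect on how informative monotonicity can be.

Our last result places no restriction on the regressions.

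**Theorem 4.** *For every $\epsilon>0$ there is a number $N=N(\epsilon,d,\beta,\kappa)$ with the following property. For every $k$ and every observed law satisfying Condition I, some set $J$ of at most $N$ components has $G_J\le\epsilon$.*

The set $J$ is constructed from the observed law. Once its components are assumed monotone, assuming the same of all the others moves neither bound by more than $\epsilon$.

We have not determined the order of $N$. The proof gives a tower of exponentials, while Theorem 3(b) gives $N\ge\epsilon(3\cdot10^5\epsilon)^{-d/(3\beta)}$ for $\kappa=1/4$ and small $\epsilon$. We also do not know whether Theorems 3(a) and 4 extend to dependent components. The constants above are not optimized, and for moderate $k$ one should solve the linear programs directly. With discrete baseline covariates, each result applies within strata, and the sharp bounds are averages of the stratum-specific bounds.

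## 4. APPLICATION TO TOXICITY AND ADHERENCE INDICATORS

We give two hypothetical examples modeled on the PEPFAR design. Neither uses the PEPFAR data. In both, $M$ and $Y$ are binary and $\mu_0=0$.

First take two indicators, independent within arms, with $p_j=0.2$ and $q_j=0.8$. Let $v(r)=r_1$, $u(r)=r_2$ and $\mathrm{pr}(M=1\mid r,a)=0.1$, so that $E(Y\mid a)=0.08$. Corollary 1 gives $\gamma_0=0.2-s_1$ with $0\le s_1\le0.16$.

| Assumption on $R$ | $\gamma_0$ | NIE |
|---|---|---|
| None | $[0,\ 0.20]$ | $[-0.12,\ 0.08]$ |
| Monotonicity | $[0.04,\ 0.20]$ | $[-0.12,\ 0.04]$ |
| Monotonicity and independent component errors | $0.16$ | $-0.08$ |

Monotonicity removes only a fifth of the interval and leaves the sign of the NIE undetermined.

Next take a panel of $k$ indicators, independent within arms, with fixed probabilities $p<q$ and $k$ even. Let $\Phi$ be the standard normal distribution function. Let $u$ be $\Phi$ of the count in the first half of the panel, standardized under $P$. Let $v$ be $\Phi$ of the count in the second half, standardized under $P^*$.

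As $k\to\infty$, both $u(X)$ and $v(X^*)$ become uniform on $[0,1]$. The product coupling gives $\gamma_0\to1/4$. The unrestricted bounds tend to $\int_0^1t(1-t)\,dt=1/6$ and $\int_0^1t^2\,dt=1/3$. By Corollary 2, the bounds under monotonicity also tend to $[1/6,1/3]$. By Corollary 3 with $b=k^{-1/4}$, every point of this interval is approached by monotone models in which any fixed number of indicators have asymptotically independent responses.

In this example, the reduction from an interval to a point depends on joint independence of the responses across the whole panel. The observed law satisfies every testable consequence of that assumption. Investigators who use the product formula with several confounders should therefore justify independence on substantive grounds, or report $[L,U]$ alongside it.

## APPENDIX

### Proofs of theorems

A set $B$ is *increasing* if $r\in B$ and $r\le r'$ imply $r'\in B$. We use three published results.

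*Strassen (1965).* For laws $\nu,\nu^*$ on a binary cube, the minimum of $\mathrm{pr}(X^*\not\le X)$ over couplings equals the maximum of $\nu^*(B)-\nu(B)$ over increasing sets $B$.

*Holley (1974); see Georgii et al. (2001, Theorem 4.8).* Strictly positive laws that satisfy the inequalities of Condition H with $\beta=0$ have a monotone coupling.

*Hypercontractivity (Diaconis and Saloff-Coste, 1996, Theorems 3.5 and A.2, with tensorization and duality).* Consider a product law with probabilities $\pi_j\in[\kappa,1-\kappa]$ and variances $\sigma_j^2=\pi_j(1-\pi_j)$. Let $\hat g(S)$ be the coefficients of $g$ in the orthonormal basis $\prod_{j\in S}(r_j-\pi_j)/\sigma_j$. For $y\ge0$,
$$
\sum_Se^{-y|S|}\hat g(S)^2\le\|g\|_{1+\exp(-2\alpha y)}^2, \tag{2}
$$
where the norm is taken under that product law.

We also note that any two couplings of $P$ and $P^*$ defined on one probability space satisfy, by (1),
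$$
|E\,c(X,X^*)-E\,c(\tilde X,\tilde X^*)|\le E\|u(X)-u(\tilde X)\|_\infty+E\|v(X^*)-v(\tilde X^*)\|_1 . \tag{3}
$$

**Lemma 1.** *Assume Condition H. Let $g,g^*$ be positive functions whose logarithms change by at most $b,b^*$, respectively, when a component outside $J$ is flipped, where $b+b^*\le\beta$. If $r_J^*\le r_J$, then the laws proportional to $(gP)(r_J,\cdot)$ and $(g^*P^*)(r_J^*,\cdot)$ have a monotone coupling. In particular, for increasing $B$,*
$$
\frac{P(B)}{1-P(B)}\ge e^\beta\frac{P^*(B)}{1-P^*(B)} . \tag{4}
$$

*Proof.* The weights change each conditional log odds by at most $b$ and $b^*$, so Holley's result applies. For (4), take $J=\emptyset$, $g=1$ and $g^*=\exp(\beta1_B)$. ∎

**Proof of Theorem 1.** We have $D(r,r^*)=c(r,r^*)-c(r,\mathbf 0)-c(\mathbf 1,r^*)+c(\mathbf 1,\mathbf 0)$. Hence
$$
\gamma_0=\bar\gamma+E\,D(X,X^*), \tag{5}
$$
which proves sufficiency.

For necessity, let $\pi_0$ be uniform on the pairs with $r^*\le r$, with marginals $Q,Q^*$. By (4), $P(B)>P^*(B)$ for every nonempty proper increasing set. For small $t>0$, Strassen's theorem therefore gives a monotone coupling $\pi_1$ of $(P-tQ)/(1-t)$ and $(P^*-tQ^*)/(1-t)$. The coupling $t\pi_0+(1-t)\pi_1$ gives positive mass to every pair with $r^*\le r$. Fix such a pair. Add a small mass to $(r,r^*)$ and $(\mathbf 1,\mathbf 0)$, and remove the same mass from $(r,\mathbf 0)$ and $(\mathbf 1,r^*)$. This preserves the marginals and monotonicity, and changes (1) by a positive multiple of $D(r,r^*)$. Thus $L=U$ forces $D(r,r^*)=0$.

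Finally, a monotone coupling satisfies $|c(X,X^*)-c(X,X)|\le\sum_j\lambda_j(X_j-X_j^*)$. Its value is therefore within $\sum_j\lambda_j(q_j-p_j)$ of the identified number $E\,c(X,X)$. ∎

**Proof of Corollary 1.** Put $s_i=\mathrm{pr}(X=X^*=e_i)$. The marginals determine the other cells $(r,r^*)$ of a monotone coupling:

- $(\mathbf 0,\mathbf 0)$ has mass $P(\mathbf 0)$, and $(\mathbf 1,\mathbf 1)$ has mass $P^*(\mathbf 1)$;
- $(e_i,\mathbf 0)$ has mass $P(e_i)-s_i$, and $(\mathbf 1,e_i)$ has mass $P^*(e_i)-s_i$;
- $(\mathbf 1,\mathbf 0)$ has mass $s_1+s_2-1+P(\mathbf 1)+P^*(\mathbf 0)$.

These masses have the required marginals, and their nonnegativity defines the polygon. Only the cells $(e_i,e_i)$ contribute to the last term of (5). ∎

**Proof of Theorem 2(a).** We observe noisy versions of $u(X)$ and $v(X^*)$, and then redraw the confounders given these observations. The noise is the $K$-norm mechanism of differential privacy (Hardt and Talwar, 2010).

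Fix $\lambda>\max_{j\notin J}\lambda_j$ and put $s=2\lambda/\beta$. Let $(X,X^*)$ be any coupling that is monotone on $J$. Independently draw $\xi,\xi^*\in\mathbb R^d$ with densities proportional to $\exp(-\|\xi\|_\infty/s)$ and $\exp(-\|\xi^*\|_1/s)$. Each of these norms has a gamma distribution with mean $ds$. Set $Z=u(X)+\xi$ and $Z^*=v(X^*)+\xi^*$.

Let $\nu$ be the conditional law of $X$ given $(X_J,Z)$, and let $\nu^*$ be that of $X^*$ given $(X_J^*,Z^*)$. These are the laws of Lemma 1, with
$$
g(r)=\exp\{-\|Z-u(r)\|_\infty/s\},\qquad g^*(r)=\exp\{-\|Z^*-v(r)\|_1/s\},
$$
and $b=b^*=\beta/2$. Given $(X_J,Z,X_J^*,Z^*)$, draw $(\tilde X,\tilde X^*)$ from a monotone coupling of $\nu$ and $\nu^*$. Taking the coupling of least Euclidean norm makes this choice measurable.

By construction, $(\tilde X,Z)$ has the law of $(X,Z)$. Hence $\tilde X\sim P$ and
$$
E\|u(X)-u(\tilde X)\|_\infty\le E\|u(X)-Z\|_\infty+E\|Z-u(\tilde X)\|_\infty=2ds .
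$$
The same argument applies in the other arm. By (3), the value of the monotone coupling $(\tilde X,\tilde X^*)$ is within $4ds=8d\lambda/\beta$ of the original value. Let $\lambda$ decrease to $\max_{j\notin J}\lambda_j$. ∎

**Proof of Theorem 2(b).** Here and in the proof of Theorem 3(b), the components are independent within arms, with $q_j=1/2$ and $p_j=p=1/(1+e^\beta)$. Thus $p\ge1/4$ and $q_j-p_j\le\beta/4$. We take $M$ uniform in arm $a$ and $Y$ binary. The outcome law in arm $a^*$ is arbitrary.

Let $n=\lfloor\beta^{-2}\rfloor$ and $S(r)=\sum_{j\le n}(r_j-1/2)$. Let $u$ be $\lambda S$ truncated to $[-1,1]$, and put $\mu_0=(1-u)/2$. Add $n'$ further components with count $C$, and let $v$ be $1/2+(C-n'p)/(n')^{1/4}$ truncated to $[0,1]$. For large $n'$, every $\lambda_j\le\lambda$. As $n'\to\infty$, $v(X^*)$ converges in law to a fair Bernoulli variable.

Up to a term that does not depend on the coupling, (1) equals $E[u(X)\{v(X^*)-1/2\}]$. Since $u(X)$ is symmetric, the unrestricted maximum of this expression tends to $E|u(X)|/2$. Khintchine's inequality (Szarek, 1976) gives $E|S(X)|\ge(n/8)^{1/2}$. Using $\min(y,1)\ge y-y^2/4$ and $\lambda\sqrt n\le1$, we obtain
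$$
E|u(X)|\ge\lambda(n/8)^{1/2}-\lambda^2n/16\ge0.29\lambda\sqrt n .
$$
Under monotonicity, $E|u(X)-u(X^*)|\le\lambda n\beta/4\le\lambda\sqrt n/4$. Also, $u(X^*)$ and $v(X^*)$ are independent. The monotone maximum is therefore at most $\lambda\sqrt n/8+o(1)$. Thus $G_\emptyset\ge0.02\lambda\sqrt n-o(1)$, and $n\ge1/(2\beta^2)$ gives the claim for large $n'$. ∎

**Proof of Corollaries 2 and 3.** Corollary 2 follows directly from Theorems 1 and 2(a).

For Corollary 3, repeat the proof of Theorem 2(a) with $J=\emptyset$, with $b$ in place of $\beta$, and with $\lambda=\max_j\lambda_j$. If $\lambda=0$, use the product coupling instead. Because $P$ is a product law, the log odds of component $j$ under $\nu$, given the preceding components, are within $b/2$ of $\operatorname{logit}q_j$. Those under $\nu^*$ are within $b/2$ of $\operatorname{logit}p_j$.

Generate both vectors sequentially, setting component $j$ to one when a common uniform variable $V_j$ falls below its conditional probability. This coupling is monotone since $b\le\beta$. The conditional probabilities are within $b/8$ of $q_j$ and $p_j$. Hence the $j$th pair differs from $\{I(V_j\le q_j),I(V_j\le p_j)\}$ with probability at most $b/4$. A union bound finishes the proof. ∎

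The remaining upper bounds use couplings that are only nearly monotone. The next lemma shows that this suffices, uniformly in $k$. It uses the principle that expansion produces short augmenting paths (see Motwani, 1994).

**Lemma 2.** *Under Condition H, any coupling with $\mathrm{pr}(X^*\not\le X)\le\eta\le1$ has value in $[L-\omega,U+\omega]$, where $\omega=2\eta\{1+\beta^{-1}\log(e/\eta)\}$. If $\beta\le1$, then $\omega\le6\sqrt\eta/\beta$.*

*Proof.* We may assume $\eta>0$. Call $(r,r^*)$ a violation if $r^*\not\le r$. For $\Lambda\ge0$, let $W(\Lambda)$ be the maximum over all couplings of $E\,c(X,X^*)-\Lambda\,\mathrm{pr}(X^*\not\le X)$. Suppose that a maximizer gives mass $\rho>0$ to violations.

Let $B_1$ be the increasing set generated by the second entries of the violations in its support. Let $B_{i+1}$ be generated by the second entries of those support pairs whose first entry lies in $B_i$. Then $P^*(B_1)\ge\rho$ and $P^*(B_{i+1})\ge P(B_i)$. By (4), the odds of $B_i$ under $P$ are at least $e^{i\beta}\rho$. For $n=\lfloor(2/\beta)\log(1/\rho)\rfloor+1$, this gives $P(B_n)>1-\rho$. Some violation in the support therefore has its first entry in $B_n$.

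Tracing back gives support pairs $(r_i,r_i^*)$, $i=0,\dots,n$, of which the first and last are violations, with $r_{i-1}^*\le r_i$ for $i\ge1$. Move the same small mass from each $(r_i,r_i^*)$ to $(r_i,r_{i-1}^*)$, where $r_{-1}^*=r_n^*$ and repeated pairs are counted with multiplicity. The marginals are unchanged. At least two violations are replaced by at most one, and the sum of the values of $c$ falls by at most $n+1$. Optimality gives $\Lambda\le n+1$, and hence $\rho\le e^{-\beta(\Lambda-2)/2}$.

The function $W$ is the maximum of finitely many affine functions. It equals $U$ for large $\Lambda$, and its slope, where defined, is $-\rho$. Integration gives
$$
W(\Lambda)\le U+(2/\beta)e^{-\beta(\Lambda-2)/2}.
$$
The coupling in the statement has value at most $W(\Lambda)+\Lambda\eta$. Taking $\Lambda=2+(2/\beta)\log(1/\eta)$ gives $U+\omega$. The lower bound follows on replacing $c$ by $1-c$. The last claim follows from $\log(e/\eta)\le2\eta^{-1/2}$. ∎

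For a function $f$ on a cube with a product law, define
$$
s_j(f)=\sum_{S\ni j}\frac{\hat f(S)^2}{|S|^2},\qquad s(f)=\max_js_j(f).
$$
Parseval's identity shows that $\sum_js_j(f)\le\operatorname{var}(f)$. It also shows that $s_j(f)$ is at most the mean of $\{f(r)-f(r^j)\}^2$.

**Lemma 3.** *Let $0<\beta\le1$. For $0\le t\le\beta/2$, let $Q_t$ be the product law with log odds $\operatorname{logit}p_j+t$, and suppose all its probabilities lie in $[\kappa,1-\kappa]$. For $f$ with values in $[0,1]$ and increasing $B$,*
$$
E_{Q_0}(f1_B)-E_{Q_0}(f)\,Q_{\beta/2}(B)\le\frac4{\kappa\beta}s(f)^{\theta/2},
$$
*where $s(f)$ is computed under $Q_0$.*

*Proof.* Let $h=1_B$, and let $\partial_jh\in\{0,1\}$ be the change in $h$ when component $j$ goes from 0 to 1. Write $w_j=E_{Q_t}\partial_jh$, and let $\sigma_j^2\in[\kappa/2,1/4]$ be the variance of that component under $Q_t$. Differentiation gives $dQ_t(B)/dt=\sum_j\sigma_j^2w_j$. By the mean value theorem, we can fix $t\in[\beta/4,\beta/2]$ with
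$$
\sum_jw_j\le8/(\kappa\beta).
$$

Couple $V\sim Q_0$ and $V'\sim Q_t$ monotonically, independently across components. The correlation of $V_j$ and $V'_j$ is $e^{-t/2}$. Expanding $f$ under $Q_0$ and $h$ under $Q_t$ gives
$$
E_{Q_0}(fh)\le E\{f(V)h(V')\}=E_{Q_0}(f)Q_t(B)+\sum_{S\ne\emptyset}e^{-t|S|/2}\hat f(S)\hat h(S).
$$
Since $Q_t(B)\le Q_{\beta/2}(B)$, it remains to bound the last sum.

For $j\in S$, $\hat h(S)$ is $\sigma_j$ times the coefficient of $\partial_jh$ at $S\setminus\{j\}$. Apply (2) to $\partial_jh$ with $y=\beta/4\le t$. Since $2/(1+e^{-\alpha\beta/2})=1+\theta$, we obtain
$$
\sum_{S\ni j}e^{-t|S|}\hat h(S)^2\le w_j^{1+\theta}/4 .
$$
Share each term of the sum to be bounded equally among the elements of $S$. By the Cauchy–Schwarz and Hölder inequalities, that sum is at most
$$
\frac12\sum_js_j(f)^{1/2}w_j^{(1+\theta)/2}
\le\frac12s(f)^{\theta/2}\Big\{\sum_js_j(f)\Big\}^{(1-\theta)/2}\Big(\sum_jw_j\Big)^{(1+\theta)/2}
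\le\frac4{\kappa\beta}s(f)^{\theta/2}. \qquad ∎
$$

**Proof of Theorem 3(a).** We establish a bound for general $J$, which is also needed for Theorem 4.

Fix $\delta\in(0,1]$ and put $K=(3/\delta)^d$. The unit ball of any norm on $\mathbb R^d$ has a $\delta$-net with at most $K$ points. Choose such a net $(y_i)$ for the supremum norm, and draw an independent radius uniformly from $[\delta,2\delta]$. Label $r$ by the first $i$ for which $u(r)$ is within that radius of $y_i$. Let $f_i(r)$ be the probability of label $i$.

Two points receive different labels only if the radius lies between their distances to some $y_i$. Hence
$$
|f_i(r)-f_i(r')|\le(K/\delta)\|u(r)-u(r')\|_\infty . \tag{6}
$$
Define $f_i^*$ in the same way from $v$ and the $\ell_1$ norm. Let $\zeta_J$ be the largest of the numbers
$$
E\,s\{f_i(X_J,\cdot)\},\qquad E\,s\{f_i^*(X_J^*,\cdot)\},
$$
where each restricted function is expanded under the law of the remaining components in its own arm. Set $\zeta_J=0$ if no components remain.

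Take any coupling that is monotone on $J$, and draw labels $Z,Z^*$ for $X,X^*$. Let $\nu$ be the law of $X_{J^c}$ given $(X_J,Z)$, and define $\nu^*$ likewise. Keep the components in $J$, and redraw the others from a coupling of $\nu,\nu^*$ that minimizes the probability of a violation. The result is again a coupling of $P$ and $P^*$. Vectors with the same label have values of $u$, or of $v$, within $4\delta$ of each other. By (3), the value changes by at most $8\delta$.

Let $Q$ and $Q^*$ be the product laws on $J^c$ with log odds $\operatorname{logit}q_j-\beta/2$ and $\operatorname{logit}p_j+\beta/2$. For increasing $B$ we have $Q^*(B)\le Q(B)$, so
$$
\nu^*(B)-\nu(B)\le\{\nu^*(B)-Q^*(B)\}+\{\nu(B^c)-Q(B^c)\}.
$$
Maximize each term over $B$, and average over the conditioning variables. The first term contributes
$$
E\sum_i\max_B\Big[E\{f_i^*(X^*)1_B(X^*_{J^c})\mid X_J^*\}-E\{f_i^*(X^*)\mid X_J^*\}Q^*(B)\Big]\le\frac{4K}{\kappa\beta}\zeta_J^{\theta/2},
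$$
by Lemma 3 and Jensen's inequality. The second has the same bound, by interchanging 0 and 1.

By Strassen's theorem, the new coupling has violation probability at most $8K\zeta_J^{\theta/2}/(\kappa\beta)$. Lemma 2 now gives
$$
G_J\le8\delta+17\kappa^{-1/2}\beta^{-3/2}K^{1/2}\zeta_J^{\theta/4}. \tag{7}
$$

For $J=\emptyset$, (6) gives $\zeta_\emptyset\le(K/\delta)^2\iota$. Put $\Delta=\kappa^{-1/2}\beta^{-3/2}\iota^{\theta/4}$. Then
$$
G_\emptyset\le8\delta+17K\delta^{-1/2}\Delta\le8\delta+6(3/\delta)^{d+1}\Delta .
$$
Take $\delta=3\Delta^{1/(d+2)}$. If this exceeds 1, the claim follows from $G_\emptyset\le1$. If $\Delta=0$, let $\delta\to0$. ∎

**Proof of Theorem 3(b).** The construction builds on the tribes functions of Ben-Or and Linial (1985). Put $w=\lceil\log_2(2/\iota_0)\rceil$ and $K=\lceil4(2p)^{-w}\rceil$, so that $5\le K\le5e^{\beta w}$.

Form $K$ disjoint groups, each consisting of $2^w$ disjoint blocks of $w$ components. Call a group *active* if one of its blocks consists entirely of ones. Under $P^*$, no group is active with probability at most $e^{-4}$. Under $P$, all groups are active with probability at most $(3/4)^5$. Under any coupling, therefore,
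$$
\mathrm{pr}(X^*\text{ has an active group and }X\text{ has an inactive group})>0.7 . \tag{8}
$$

Add $n$ further components. Let $\tau(r)=\lceil K\Phi(C)\rceil$, where $C$ is their count standardized under $P$. Define $\tau^*(r)$ in the same way under $P^*$. Let $z(r)$ be the first inactive group in cyclic order starting from $\tau(r)$. Let $z^*(r)$ be the first active group starting from $\tau^*(r)$. In either case, use the starting group if none qualifies.

As $n\to\infty$, the central limit theorem and cyclic symmetry show that $z(X)$ and $z^*(X^*)$ both become uniform. Flipping a block component can change either index only if the other $w-1$ members of the block equal one. This has probability at most $2^{1-w}\le\iota_0$. Flipping one of the added components changes the index in its own arm with probability tending to zero.

Choose $y_1,\dots,y_K\in[0,1]^d$ with
$$
d^{-1}\|y_i-y_l\|_2^2\ge K^{-2/d}/(2\pi e)\qquad(i\ne l).
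$$
A greedy choice succeeds because the Euclidean unit ball has volume at most $(2\pi e/d)^{d/2}$. Set $\mu_0=0$, $u(r)=y_{z(r)}$ and $v(r)=y_{z^*(r)}/d$. These are valid regressions, and $\iota\le\iota_0$ for large $n$. Up to a term that does not depend on the coupling, (1) equals
$$
-(2d)^{-1}E\|y_{z(X)}-y_{z^*(X^*)}\|_2^2 .
$$
Its unrestricted maximum tends to zero, since the two indices have the same limiting law.

Under monotonicity, a group that is active in $X^*$ is active in $X$. The indices therefore differ on the event in (8). For large $n$,
$$
U_\emptyset-U\ge0.02K^{-2/d}\ge10^{-5}\iota_0^{3\beta/d},
$$
where the last step uses $K\le5e^{\beta w}$ and $w\le2+\log_2(1/\iota_0)$.

Finally, start from a coupling that attains $U_\emptyset$. Replace its component pairs in $J$, one at a time, by fresh independent monotone pairs. This preserves $P$ and $P^*$. Each replacement changes each index with probability at most $\iota_0$, so $U_J\ge U_\emptyset-2|J|\iota_0$. ∎

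**Proof of Theorem 4.** We may assume $\epsilon\le1$. In (7), take $\delta=\epsilon/16$, and choose $\zeta>0$ so that the second term is at most $\epsilon/2$ whenever $\zeta_J\le\zeta$. This choice depends only on $(\epsilon,d,\beta,\kappa)$. We find such a set $J$ by an increment argument in the manner of Jones (2016).

Define
$$
\Psi(J)=\sum_f\sum_S\frac{\hat f(S)^2}{1+|S\setminus J|},
$$
where $f$ ranges over the functions $f_i$ and $f_i^*$, each expanded in its own arm. Every term is nondecreasing in $J$. Since the label probabilities sum to one in each arm, $0\le\Psi\le2$.

Write $f_{r_J}=f(r_J,\cdot)$. By Parseval's identity, for any $J'\supseteq J$ the contribution of $f$ to $\Psi(J')$ is
$$
E\sum_{T\subseteq J^c}\frac{\widehat{f_{r_J}}(T)^2}{1+|T\setminus J'|},
$$
where the expectation is over $r_J$ in the arm of $f$.

Suppose $\zeta_J>\zeta$, and choose $f$ attaining $\zeta_J$. For each $r_J$, choose $j(r_J)\notin J$ that maximizes $s_j(f_{r_J})$. Let $J'$ consist of $J$ and all these components, so that $|J'|\le|J|+2^{|J|}$. Then
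$$
\Psi(J')-\Psi(J)\ge E\sum_{T\ni j(r_J)}\widehat{f_{r_J}}(T)^2\Big(\frac1{|T|}-\frac1{1+|T|}\Big)\ge\frac12E\,s(f_{r_J})>\frac\zeta2 .
$$
Starting from $J=\emptyset$, the procedure stops after at most $4/\zeta$ steps. The final set has $\zeta_J\le\zeta$, and its size is bounded in terms of $\zeta$ alone. ∎
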